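\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Sq}{\mathbb{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Pf}{Pf}

\title{Bessel matrices at complex nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a collocation matrix of Bessel polynomials at distinct points of the closed right half-plane has no vanishing minor with consecutive columns. Hence its bidiagonal factorization, known for positive nodes, exists for all such nodes in any order. The same holds for the reverse Bessel polynomials when the nodes are nonzero and lie in a right-angled sector containing the positive axis. Neither angle can be increased. As a consequence, a rational approximation to the exponential of degree at most $m$ and order at least $m+n$ has at least $n$ poles with positive real part. We also compute the factorization of an $N\times N$ reverse Bessel matrix in $O(N^2)$ operations, with high relative accuracy when the nodes are positive.
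\end{abstract}

\section{Introduction}

The Bessel polynomials and the reverse Bessel polynomials,
\begin{equation}\label{pol}
B_n(x)=\sum_{l=0}^n\frac{(n+l)!}{2^l(n-l)!\,l!}\,x^l,\qquad B_n^r(z)=z^nB_n(1/z),
\end{equation}
appear in the study of spherical waves, in filter design and in Pad\'e approximation of the exponential (see \cite{G,KF}). In these applications they are evaluated at complex points, often on the imaginary axis. The basic fact there is their stability: they have no zeros in
\[
\HH=\{z\in\mathbb C:\re z\ge0\}.
\]

On the positive axis much more is known. Delgado, Orera and Pe\~na \cite{DOP} showed that the collocation matrices of both families at increasing positive nodes are \emph{strictly totally positive} (STP), which means that every minor is positive. They also computed the bidiagonal factorizations of these matrices with high relative accuracy (HRA). Wronskian matrices at positive points were treated in \cite{MPR}.

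Here we ask whether these factorizations survive when the nodes are complex. The entries of the factorization are quotients of minors with consecutive columns. So the question is whether $k$ consecutive polynomials of the family can interpolate arbitrary data at any $k$ points of a given region. For $k=1$ this is stability, and for positive points it follows from \cite{DOP}. We find that the two families, which behave alike on the positive axis, differ in the plane. For the Bessel polynomials the answer is affirmative on all of $\HH$. For the reverse Bessel polynomials it is affirmative on every right-angled sector that contains the positive axis (with the vertex $0$ removed), and negative on every wider sector.

The closest earlier results that we know of concern one complex variable. Chasse, Grabarek and Visontai \cite{CGV} conjectured the weak stability of the extended Tur\'an expressions of the Bessel polynomials, which are quadratic in the $B_n(x)$. Newton and Zeng \cite{NZ} recently proved this conjecture. One of their proofs, like ours, combines a homotopy with a bound for the real part of a logarithmic derivative on the imaginary axis. They obtain their bound from an explicit formula. Our determinants have arbitrary order and independent nodes, and we obtain the bound from a maximum principle for a system of partial differential equations.

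Section~\ref{sec.aux} recalls the facts that we need on Neville elimination, contour integrals and Schur $Q$-functions. Section~\ref{sec.B} contains the results on Bessel matrices and the consequence for rational approximation. Section~\ref{sec.R} treats reverse Bessel matrices, by a different method, and gives a recurrence for their factorization. Section~\ref{sec.ex} presents the resulting algorithm, together with examples showing that the angles are optimal and that the restriction to consecutive columns is needed.

\section{Auxiliary results}\label{sec.aux}

Let $A$ be a complex $N\times N$ matrix. We write $A[\alpha|\beta]$ for its submatrix with rows $\alpha$ and columns $\beta$. A minor is \emph{initial} if its rows are consecutive, its columns are consecutive, and it includes the first row or the first column. Step $j$ of \emph{Neville elimination} (NE) annihilates column $j$ below the diagonal by subtracting from each row $i>j$ the preceding row times a \emph{multiplier} $m_{ij}$. The entry $p_{ij}$ in position $(i,j)$, $i\ge j$, before this step is a \emph{pivot}.

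\begin{theorem}[cf.\ \cite{GP92,GP96}]\label{thm.NE}
Suppose that all initial minors of $A$ are nonzero. Then the NE of $A$ and that of $A^T$ need no row exchanges, and
\begin{equation}\label{piv}
p_{ij}=\frac{\det A[i-j+1,\dots,i\,|\,1,\dots,j]}{\det A[i-j+1,\dots,i-1\,|\,1,\dots,j-1]},\qquad
m_{ij}=\frac{p_{ij}}{p_{i-1,j}}.
\end{equation}
Moreover,
\begin{equation}\label{fac}
A=F_{N-1}\cdots F_1\,D\,G_1\cdots G_{N-1},\qquad D=\operatorname{diag}(p_{11},\dots,p_{NN}).
\end{equation}
Here $F_i$ is unit lower bidiagonal with subdiagonal $(0,\dots,0,m_{i+1,1},\dots,m_{N,N-i})$, and $G_i^T$ is formed in the same way from the multipliers $\widetilde m_{ij}$ of $A^T$.
\end{theorem}

These formulas are usually stated for STP matrices. They are identities between rational functions of the entries, so they hold for complex matrices whenever the denominators are nonzero. Following \cite{K}, we store the factorization in the matrix $\mathcal{BD}(A)$, whose $(i,j)$ entry is $m_{ij}$ for $i>j$, $p_{ii}$ for $i=j$ and $\widetilde m_{ji}$ for $i<j$. As in \cite{DOP,K}, a real algorithm has HRA if it uses only products, quotients, sums of numbers of equal sign and differences of input data.

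We write $\oint$ for $1/(2\pi\ii)$ times the integral along a Hankel contour, which starts and ends at $-\infty$ and encircles the origin counterclockwise. Then
\begin{equation}\label{hankel}
\oint e^{2u}u^{-c}\,du=\frac{2^{c-1}}{\Gamma(c)},
\end{equation}
and integration by parts of such integrands gives no boundary terms. We put $\Delta(u)=\prod_{r<s}(u_s-u_r)$ and use Andr\'eief's identity
\begin{equation}\label{andr}
\frac1{n!}\oint\!\cdots\!\oint\det(f_r(u_s))\det(g_r(u_s))\,du_1\cdots du_n=\det\Big(\oint f_rg_s\,du\Big).
\end{equation}
The next lemma is a form of the orthogonality found by Krall and Frink \cite{KF}.

\begin{lemma}\label{lem.orth}
Every linear combination $f$ of $B_n,B_{n+1},\dots$ satisfies
\begin{equation}\label{orth}
\oint e^{2u}u^{-2-j}f(-1/u)\,du=0,\qquad 0\le j<n.
\end{equation}
\end{lemma}

\begin{proof}
For $f=B_m$ with $m>j$, the integral equals
\[
\frac{2^{j+1}}{m!}\sum_{l=0}^m(-1)^l\binom ml\frac{(m+l)!}{(j+l+1)!}.
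\]
This is an $m$-th difference of a polynomial in $l$ of degree $m-j-1$, so it is zero.
\end{proof}

Finally, consider a power series
\begin{equation}\label{E}
E(u)=e^{yu}\prod_{j=1}^k(1+x_ju)=\sum_{l\ge0}e_lu^l .
\end{equation}
Put $\Phi(u)=E(u)/E(-u)$. Since $\Phi(u)\Phi(-u)=1$, we can define a skew-symmetric array by
\begin{equation}\label{Qrs}
\frac{u-v}{u+v}\big(\Phi(u)\Phi(v)-1\big)=\sum_{r,s\ge0}Q_{r,s}u^rv^s .
\end{equation}
In particular $\Phi(u)=1+\sum_{r\ge1}Q_{r,0}u^r$. A partition $\lambda$ with distinct parts can be written as $\lambda_1>\dots>\lambda_{2m}\ge0$, and we set $Q_\lambda=\Pf(Q_{\lambda_i,\lambda_j})$ and $Q_\emptyset=1$.

\begin{lemma}\label{lem.Q}
If $y,x_1,\dots,x_k\ge0$, then $Q_\lambda\ge0$. If in addition $y>0$, then $Q_\lambda>0$.
\end{lemma}

\begin{proof}
For $y=0$, $Q_\lambda$ is Schur's $Q$-function of the $x_j$. This symmetric function has nonnegative integer coefficients and contains the monomial $x_1\cdots x_d$, where $d=|\lambda|$ (see Section III.8 of \cite{Mac}). Replacing $e^{yu}$ by $(1+yu/m)^m$ therefore gives a value at least $\binom md(y/m)^d$. Letting $m\to\infty$, we get $Q_\lambda\ge y^d/d!$.
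\end{proof}

\section{Bessel polynomials and matrices in a half-plane}\label{sec.B}

Fix $n\ge1$. For $k\ge0$ and real $b\ge2n$, define
\begin{equation}\label{T}
T_k^b(z)=\frac1{n!}\oint\!\cdots\!\oint\Delta(u)^2\prod_{r=1}^n\Big(e^{2u_r}u_r^{-b}\prod_{j=1}^k\Big(1+\frac{z_j}{u_r}\Big)\Big)\,du_1\cdots du_n .
\end{equation}
This is a symmetric polynomial in $z=(z_1,\dots,z_k)$, of degree at most $n$ in each variable, and its coefficients are continuous in $b$. The minors of Bessel matrices at nonzero nodes correspond to $b=2n$. We shall reach this value by letting $b$ decrease from $+\infty$.

Up to a constant, $T_k^b$ is a confluent hypergeometric polynomial of matrix argument. The following properties are known; see Muirhead \cite{Mu} and Kaneko \cite{Ka}, where (iv) is derived in greater generality. We include the short proofs.

\begin{lemma}\label{lem.T}
The polynomial $T=T_k^b$ has the following properties.
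\begin{itemize}
\item[(i)] $T(0)=T_0^b\ne0$.
\item[(ii)] $T(bz)/T_0^b\to\prod_{j}(1+2z_j)^n$ coefficientwise as $b\to\infty$.
\item[(iii)] For $k\ge1$, the coefficient of $z_k^n$ in $T$ is $T_{k-1}^{b+1}$.
\item[(iv)] For $k\ge1$, with $\partial_j=\partial/\partial z_j$,
\begin{equation}\label{pde}
z_1\partial_1^2T-(b+2z_1)\partial_1T+2nT+\sum_{j=2}^kz_j\frac{\partial_1T-\partial_jT}{z_1-z_j}=0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i), (ii) We use the dual Cauchy identity for Schur polynomials (Section I.4 of \cite{Mac}),
\[
\prod_{r,j}(1+z_j/u_r)=\sum_\mu s_\mu(1/u)\,s_{\mu'}(z),
\]
where $\mu$ has at most $n$ parts, each at most $k$. Put $l_r=\mu_r+n-r$. We have
\begin{equation}\label{inv}
\Delta(u)^2=\Delta(1/u)^2\prod_ru_r^{2n-2}
\end{equation}
and $s_\mu(1/u)\Delta(1/u)=\pm\det(u_s^{-l_r})$. By \eqref{hankel} and \eqref{andr}, the coefficient of $s_{\mu'}(z)$ in $T$ is, up to a sign depending only on $n$,
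\[
2^{n(b-n)+|\mu|}\det\Big(\frac1{\Gamma(b-2n+1+l_r+s)}\Big)_{r,s=1}^n
=2^{n(b-n)+|\mu|}\frac{\prod_{r<s}(l_r-l_s)}{\prod_r\Gamma(b+1-r+\mu_r)} .
\]
Indeed, after row $r$ is multiplied by $\Gamma(b-n+1+l_r)$, its $s$-th entry is a monic polynomial in $l_r$ of degree $n-s$. Taking $\mu=\emptyset$ gives (i). Weyl's dimension formula then gives
\[
\frac{T(z)}{T_0^b}=\sum_\mu\frac{s_\mu(2,\dots,2)}{\prod_r(b+1-r)_{\mu_r}}\,s_{\mu'}(z),
\]
where $(c)_m=\Gamma(c+m)/\Gamma(c)$. The denominator is asymptotic to $b^{|\mu|}$, so (ii) follows from the dual Cauchy identity.

(iii) This is immediate from \eqref{T}.

(iv) Let $\rho$ be the integrand of \eqref{T}. Put $\sigma_j=\partial_j\rho/\rho=\sum_r(u_r+z_j)^{-1}$ and $g(u)=u/(u+z_1)$. Then
\[
\frac1\rho\frac{\partial\rho}{\partial u_r}=2-\frac{b+k}{u_r}+\sum_j\frac1{u_r+z_j}+\sum_{s\ne r}\frac2{u_r-u_s},
\]
and
\[
\sum_{r\ne s}\frac{2g(u_r)}{u_r-u_s}=\sum_{r\ne s}\frac{z_1}{(u_r+z_1)(u_s+z_1)}=z_1\frac{\partial_1^2\rho}\rho .
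\]
Using $g'(u)+g(u)/(u+z_1)=1/(u+z_1)$ and partial fractions, we obtain
\[
\frac1\rho\sum_r\frac{\partial(g(u_r)\rho)}{\partial u_r}
=z_1\frac{\partial_1^2\rho}\rho+2n+(1-b-k-2z_1)\sigma_1+\sum_{j\ge2}\frac{z_1\sigma_1-z_j\sigma_j}{z_1-z_j}.
\]
The $j$-th term of the last sum is $\sigma_1+z_j(\sigma_1-\sigma_j)/(z_1-z_j)$. Multiplying by $\rho$ and integrating gives \eqref{pde}.
\end{proof}

Wherever $T\ne0$, put
\[
P_j=1-\partial_jT/T .
\]
The next lemma is the maximum principle on which this section rests.

\begin{lemma}\label{lem.max}
Let $b>2n$. Suppose that $T\ne0$ and $\re P_j\ge0$ for all $j$ on $(\ii\mathbb R)^k$. Then $\re P_j>0$ for all $j$ on $(\ii\mathbb R)^k$.
\end{lemma}

\begin{proof}
Dividing \eqref{pde} by $T$ gives
\begin{equation}\label{ric}
z_1(P_1^2-1)-z_1\frac{\partial P_1}{\partial z_1}+bP_1-\sum_{j\ge2}z_j\frac{P_1-P_j}{z_1-z_j}=b-2n .
\end{equation}
For $\zeta\in\mathbb R^k$ write $P_j(\ii\zeta)=\alpha_j(\zeta)+\ii\beta_j(\zeta)$. In the rest of this proof, $\partial_j$ means $\partial/\partial\zeta_j$. The mixed derivatives of $\log T$ commute, so
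\begin{equation}\label{closed}
\partial_1\alpha_j=\partial_j\alpha_1 .
\end{equation}
Since $T$ is symmetric, $\alpha_j$ is obtained from $\alpha_1$ by exchanging $\zeta_1$ and $\zeta_j$. Hence $d_j=(\alpha_1-\alpha_j)/(\zeta_1-\zeta_j)$ extends to a smooth function on $\mathbb R^k$. The real part of \eqref{ric} is
\begin{equation}\label{real}
\zeta_1\partial_1\alpha_1+(2\zeta_1\beta_1-b)\alpha_1+\sum_{j\ge2}\zeta_jd_j=2n-b .
\end{equation}

Suppose that $\alpha_1$ vanishes at some point. This point is a minimum, so the gradient of $\alpha_1$ vanishes there and its Hessian is positive semidefinite. Apply the operator $1+\zeta_1\partial_1$ to \eqref{real} and evaluate at this point:
\begin{equation}\label{contra}
\zeta_1^2\partial_1^2\alpha_1+\sum_{j\ge2}\zeta_j(d_j+\zeta_1\partial_1d_j)=2n-b<0 .
\end{equation}
The first term is nonnegative. We show that every term of the sum is also nonnegative.

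If $\zeta_j\ne\zeta_1$, then $\partial_1\alpha_1=\partial_1\alpha_j=0$ by \eqref{closed}. So $d_j=-\alpha_j/(\zeta_1-\zeta_j)$ and $\partial_1d_j=\alpha_j/(\zeta_1-\zeta_j)^2$, and
\[
\zeta_j(d_j+\zeta_1\partial_1d_j)=\frac{\zeta_j^2\,\alpha_j}{(\zeta_1-\zeta_j)^2}\ge0 .
\]

If $\zeta_j=\zeta_1$, we differentiate $\alpha_1-\alpha_j=(\zeta_1-\zeta_j)d_j$ once and twice with respect to $\zeta_1$. This gives $d_j=0$ and $2\partial_1d_j=\partial_1^2\alpha_1-\partial_1^2\alpha_j$. At our point $\partial_1^2\alpha_j$ equals $\partial_j^2\alpha_1$ by symmetry, and it equals $\partial_1\partial_j\alpha_1$ by \eqref{closed}. Therefore
\[
\zeta_j(d_j+\zeta_1\partial_1d_j)=\tfrac12\zeta_1^2\,(\partial_1-\partial_j)^2\alpha_1\ge0 .
\]

This contradicts \eqref{contra}. Thus $\alpha_1>0$, and by symmetry $\alpha_j>0$ for all $j$.
\end{proof}

\begin{theorem}\label{thm.T}
For $b\ge2n$, the polynomial $T=T_k^b$ has no zeros in $\HH^k$, and $\re(\partial_jT/T)\le1$ there for all $j$.
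\end{theorem}

\begin{proof}
The map $w_j=1/(1+z_j)$ sends $\HH\cup\{\infty\}$ onto the disc $\DD=\{w:|w-\frac12|\le\frac12\}$. The function $\widehat T(w)=T(z)\prod_jw_j^n$ is a polynomial, and
\begin{equation}\label{hat}
\frac{\partial_jT}T=nw_j-\frac{w_j^2}{\widehat T}\frac{\partial\widehat T}{\partial w_j}.
\end{equation}
So $P_j$ is holomorphic in $w$ wherever $\widehat T\ne0$. We prove by induction on $k$ that $\widehat T\ne0$ and $\re P_j\ge0$ on $\DD^k$, with strict inequality when $b>2n$. The case $k=0$ is Lemma~\ref{lem.T}(i).

Let $k\ge1$. By Lemma~\ref{lem.T}(iii), the restriction of $\widehat T_k^b$ to $w_k=0$ is $\widehat T_{k-1}^{b+1}$, and $P_k=1$ there. The induction hypothesis and symmetry give, for every $b\ge2n$,
\begin{equation}\label{faces}
\widehat T\ne0\ \text{ and }\ \re P_j>0\ \text{ at all points of $\DD^k$ with a zero coordinate.}
\end{equation}
Let $\mathcal G$ be the set of $b>2n$ for which $\widehat T\ne0$ and $\re P_j>0$ for all $j$ on $\DD^k$. By compactness, $\mathcal G$ is open.

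The set $\mathcal G$ contains all large $b$. To see this, put $U_b(z)=T(bz)/T_0^b$. By Lemma~\ref{lem.T}(ii), $\widehat U_b$ tends to $\prod_j(2-w_j)^n$, which has no zeros in $\DD^k$. So for large $b$ the polynomial $U_b$ has no zeros in $\HH^k$, and by \eqref{hat} the functions $\partial_jU_b/U_b$ are bounded there independently of $b$. Hence $T\ne0$ and $P_j=1+O(1/b)$ uniformly on $\HH^k$.

Now let $b\ge2n$ be a limit of points of $\mathcal G$. For a parameter in $\mathcal G$ and $z\in\HH^k$, the function $s\mapsto e^{-ks}|T(z_1+s,\dots,z_k+s)|$ decreases on $[0,\infty)$, because its logarithmic derivative is $-\sum_j\re P_j$. Passing to the limit, we get for the parameter $b$
\[
|T(z)|\ge e^{-ks}\,|T(z_1+s,\dots,z_k+s)|,\qquad z\in\HH^k,\ s\ge0 .
\]
The right side is positive for large $s$, since the coefficient of $s^{nk}$ in $T(z_1+s,\dots,z_k+s)$ is $T_0^{b+k}\ne0$. Together with \eqref{faces}, this shows that $\widehat T\ne0$ on $\DD^k$. By continuity in $b$, we also have $\re P_j\ge0$ there.

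If $b>2n$, then Lemma~\ref{lem.max} and \eqref{faces} give $\re P_j>0$ on $(\partial\DD)^k$. The minimum principle, applied to one variable at a time, gives $b\in\mathcal G$. Thus $\mathcal G$ is nonempty, open and closed in $(2n,\infty)$, and so it is the whole interval. The preceding paragraph then applies to $b=2n$.
\end{proof}

A real polynomial that is orthogonal to all polynomials of degree less than $n$, with respect to a positive weight on an interval, has at least $n$ zeros in that interval. The Bessel polynomials have no such weight. Nevertheless, the same conclusion holds for the left half-plane, even with complex coefficients.

\begin{theorem}\label{thm.haar}
Every nonzero complex polynomial $f$ satisfying \eqref{orth} has at least $n$ zeros with negative real part. In particular, for $n\ge0$ and $k\ge1$, a nonzero linear combination of $B_n,\dots,B_{n+k-1}$ has at most $k-1$ zeros in $\HH$. Zeros are counted with multiplicity.
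\end{theorem}

\begin{proof}
We may assume $n\ge1$. Write $f(x)=g(x)\prod_{j=1}^m(x_j-x)$, where $x_1,\dots,x_m$ are all the zeros of $f$ in $\HH$, and $x_1,\dots,x_l$ are the nonzero ones. Suppose that $\deg g<n$. By \eqref{orth}, the coefficient vector of $g(-x)$ lies in the kernel of the matrix
\[
\Big(\oint e^{2u}u^{-2-r-s}\prod_{j=1}^m\Big(x_j+\frac1u\Big)du\Big)_{r,s=0}^{n-1}.
\]
By \eqref{andr} and \eqref{inv}, the determinant of this matrix is
\[
(x_1\cdots x_l)^n\,T_l^{2n+m-l}(1/x_1,\dots,1/x_l),
\]
which is nonzero by Theorem~\ref{thm.T}. This contradiction shows that $\deg g\ge n$. The second assertion follows from Lemma~\ref{lem.orth}, because the combination has degree at most $n+k-1$.
\end{proof}

\begin{definition}
The \emph{Bessel matrix} at distinct complex nodes $t_1,\dots,t_N$ is $M=(B_{j-1}(t_i))_{1\le i,j\le N}$.
\end{definition}

The following theorem gives the bidiagonal factorization of $M$. It also bounds the sensitivity of the upper part of $\mathcal{BD}(M)$ independently of the distances between the nodes.

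\begin{theorem}\label{thm.M}
Let $t_1,\dots,t_N$ be distinct points of $\HH$, in any order. Then:
\begin{itemize}
\item[(i)] every minor of $M$ with consecutive columns is nonzero;
\item[(ii)] the NE of $M$ and that of $M^T$ need no row exchanges, $M$ has the factorization \eqref{fac}, and no entry of $\mathcal{BD}(M)$ is zero;
\item[(iii)] if the nodes are nonzero and $|\arg t_l|\le\varphi<\pi/2$ for all $l$, then
\[
\sum_{l=1}^N\Big|\frac{t_l}{\widetilde m_{ij}}\frac{\partial\widetilde m_{ij}}{\partial t_l}\Big|\le\frac{(i-1)^2}{\cos\varphi},\qquad 1\le j<i\le N .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $S_{n,0}=1$ and
\[
S_{n,k}(x_1,\dots,x_k)=\det\big(B_{n+j-1}(x_i)\big)_{i,j=1}^k\big/\Delta(x).
\]
This polynomial has degree at most $n$ in each variable. It equals the determinant of the divided differences $B_{n+j-1}[x_1,\dots,x_i]$. So it vanishes only if some nonzero combination of $B_n,\dots,B_{n+k-1}$ is divisible by $\prod_i(x-x_i)$. By Theorem~\ref{thm.haar}, it has no zeros in $\HH^k$. This proves (i), and (ii) follows from Theorem~\ref{thm.NE}.

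For (iii), put $n=i-j$. Formula \eqref{piv} applied to $M^T$ gives
\[
\widetilde m_{ij}=\frac{S_{n,j}\,S_{n-1,j-1}}{S_{n,j-1}\,S_{n-1,j}},
\]
where $S_{m,k}$ is evaluated at $t_1,\dots,t_k$. As a polynomial in $t_l$, $S_{m,k}$ has at most $m$ zeros. Each zero $\xi$ has negative real part, so $|t_l-\xi|\ge|t_l|\cos\varphi$. Hence $S_{m,k}$ contributes at most $mk/\cos\varphi$ to the sum. The four contributions add up to $(2n-1)(2j-1)/\cos\varphi$, and $(2n-1)(2j-1)\le(i-1)^2$.
\end{proof}

\begin{remark}
The coefficient of $(x_1\cdots x_k)^n$ in $S_{n,k}$ is positive, so $S_{n,k}>0$ on $[0,\infty)^k$. A matrix with positive initial minors is STP \cite{GP92}. Thus Theorem~\ref{thm.M} contains the strict total positivity of Bessel matrices proved in \cite{DOP}.
\end{remark}

The case $n=m$ of the next corollary is the classical location of the poles of the diagonal Pad\'e approximants; see \cite{WHN} for the related theory of order stars. The corollary assumes neither real coefficients nor any stability property.

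\begin{corollary}
Let $U,V$ be complex polynomials of degree at most $m$ with $V(0)\ne0$. If $U(z)/V(z)=e^z+O(z^{m+n+1})$ with $n\ge1$, then $U/V$ has at least $n$ poles in $\re z>0$, counted with multiplicity.
\end{corollary}

\begin{proof}
We may assume that $U$ and $V$ are coprime. For $f(x)=x^mV(-2/x)$, the integral in \eqref{orth} is $(-1)^m$ times the coefficient of $u^{m+j+1}$ in $e^{2u}V(2u)$. This coefficient vanishes for $0\le j<n$. By Theorem~\ref{thm.haar}, $f$ has at least $n$ zeros $x$ with $\re x<0$, and the corresponding points $-2/x$ are zeros of $V$.
\end{proof}

\section{Reverse Bessel polynomials and matrices in a sector}\label{sec.R}

We shall use the classical identities (see \cite{G})
\begin{equation}\label{rec}
B_{n+1}^r=(2n+1)B_n^r+z^2B_{n-1}^r,\qquad (e^{-z}B_n^r)'=-ze^{-z}B_{n-1}^r .
\end{equation}
They hold for all $n\ge0$ if we put $B_{-1}^r=1/z$. The Hurwitz determinants of the series \eqref{E} are
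\[
H_0=1,\qquad H_n=H_n(y;x_1,\dots,x_k)=\det(e_{2i-j})_{i,j=1}^n,
\]
where $e_l=0$ for $l<0$. Row $i$ of this matrix gives the coefficient of $u^{2i-1}$ in the product of $E$ with a polynomial of degree less than $n$. Hence $H_n=0$ if and only if there is a polynomial $h$ such that
\begin{equation}\label{null}
h\ne0,\qquad \deg h<n,\qquad\text{the odd part of }Eh\text{ is }O(u^{2n+1}).
\end{equation}

\begin{lemma}\label{lem.H}
Let $y,x_1,\dots,x_k$ be nonzero. Then $H_n(y;x_1,\dots,x_k)=0$ if and only if some nonzero linear combination of $B_n^r,\dots,B_{n+k-1}^r$ is divisible by $\prod_j(z-y/x_j)$.
\end{lemma}

\begin{proof}
By induction, the second identity in \eqref{rec} shows that the odd part of $e^{-z}B_m^r(z)$ vanishes at $0$ to order exactly $2m+1$. So a polynomial $f$ is a combination of $B_n^r,B_{n+1}^r,\dots$ if and only if the odd part of $e^{-z}f(z)$ is $O(z^{2n+1})$. Now take $f(z)=h(-z/y)\prod_j(1-x_jz/y)$, for which $e^{-z}f(z)=E(u)h(u)$ with $z=-yu$, and use \eqref{null}.
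\end{proof}

Let $\Sq=\{z:\re z\ge0,\ \im z\ge0\}$. To show that $H_n$ has no zeros in this quadrant, we use a skew-symmetric kernel which is a product of two Bezoutian-type factors. This choice is suggested by Okada's factorization of a Pfaffian into two determinants \cite{O}, although we do not need his identity.

\begin{theorem}\label{thm.H}
If $y,x_1,\dots,x_k\in\Sq$ and $y\ne0$, then $H_n(y;x_1,\dots,x_k)\ne0$ for all $n\ge0$.
\end{theorem}

\begin{proof}
We use induction on $n$. Let $n\ge1$ and assume the result for $H_{n-1}$. In Steps 1 and 2 all the $x_j$ lie on the boundary of $\Sq$, and we suppose that $H_n=0$. We then compute one quantity in two ways and reach a contradiction. Step 3 treats interior points.

\emph{Step 1.} Write $E(u)=E_1(u)E_2(\ii u)$, where $E_1$ and $E_2$ have the form \eqref{E} with nonnegative parameters. Their exponential parameters are $\re y$ and $\im y$. Put
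\[
\Phi(u)=\frac{E_1(u)}{E_1(-u)}=e^{\xi(u)+\eta(u)},\qquad
\Psi(u)=\frac{E_2(\ii u)}{E_2(-\ii u)}=e^{\xi(u)-\eta(u)} .
\]
Here $\xi$ and $\eta$ are odd power series, and $\xi$ is the odd part of $\log E$. Let $L(u)=\sum_rL_ru^{2r}$ be the even part of $\Phi-\Psi$. Let $K(u,v)=\sum_{r,s}K_{rs}u^{2r}v^{2s}$ be the part of
\begin{equation}\label{ker}
\frac{u-v}{u+v}\big(\Phi(u)\Phi(v)-\Psi(u)\Psi(v)\big)-\Phi(u)\Psi(v)+\Psi(u)\Phi(v)
\end{equation}
that is even in each variable. The array $(K_{rs})$ is skew-symmetric. In the exterior algebra with generators $\varepsilon_1,\dots,\varepsilon_n$, put
\[
\omega=\sum_{n\ge r>s\ge1}K_{rs}\,\varepsilon_r\varepsilon_s,\qquad
\ell=\sum_{r=1}^nL_r\varepsilon_r .
\]
Let $C$ be the coefficient of $\varepsilon_n\cdots\varepsilon_1$ in $e^\omega(1+\ell)$. We claim that $C=0$.

For an even series $f$ and an odd series $g$, write
\[
[f,g]=uf(u)g(v)-vg(u)f(v).
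\]
This series is odd in each variable and divisible by $u^2-v^2$. The series \eqref{ker} equals
\begin{multline*}
\frac{2e^{\xi(u)+\xi(v)}}{u+v}\Big((u-v)\sinh\big(\eta(u)+\eta(v)\big)-(u+v)\sinh\big(\eta(u)-\eta(v)\big)\Big)\\
=4(u-v)e^{\xi(u)+\xi(v)}\,\frac{[\cosh\eta,\sinh\eta]}{u^2-v^2}.
\end{multline*}
Taking even parts here and in $\Phi-\Psi=2e^\xi\sinh\eta$, we get
\begin{equation}\label{KL}
K=4\,[\cosh\xi,\sinh\xi]\,\frac{[\cosh\eta,\sinh\eta]}{u^2-v^2},\qquad L=2\sinh\xi\,\sinh\eta .
\end{equation}

Take $h$ as in \eqref{null}. If $h(0)=0$, then the coefficient of $u$ in $Eh$ gives $h'(0)=0$. In that case $h/u^2$ satisfies \eqref{null} for $n-1$, contrary to $H_{n-1}\ne0$. So $h(0)\ne0$. Modulo $u^{2n+1}$ the series $e^\xi h$ is even, and $1/h(u)$ is $h(-u)$ times an even series. Hence there is an even series $\kappa$ such that
\[
\cosh\xi\equiv\kappa h_0,\qquad \sinh\xi\equiv\kappa h_1\pmod{u^{2n+1}},
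\]
where $h_0$ and $h_1$ are the even and odd parts of $h(-u)$. The quotient in \eqref{KL} is a power series. Therefore, modulo $u^{2n+1}$ and $v^{2n+1}$,
\[
K\equiv4\kappa(u)\kappa(v)\,\frac{[h_0,h_1]}{u^2-v^2}\,[\cosh\eta,\sinh\eta],\qquad L\equiv2\kappa h_1\sinh\eta .
\]
The new quotient is a polynomial that is odd in $u$ and has degree at most $n-2$ in $u$. It follows that $L$, and the coefficient of $v^{2s}$ in $K$ for each $s\le n$, lie modulo $u^{2n+1}$ in the span $W$ of the $n-1$ series
\[
\kappa u^j\cosh\eta\quad(j\text{ even}),\qquad \kappa u^j\sinh\eta\quad(j\text{ odd}),\qquad 1\le j\le n-1 .
\]
These series are even and have no constant term. Identifying $u^{2r}$ with $\varepsilon_r$, we regard $W$ as a subspace of the span of $\varepsilon_1,\dots,\varepsilon_n$. It contains $\ell$ and all columns of $(K_{rs})_{r,s=1}^n$, so $\omega\in\bigwedge^2W$. Thus $e^\omega(1+\ell)$ lies in the exterior algebra of $W$. Since $\dim W<n$, we obtain $C=0$.

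\emph{Step 2.} We now show that $C>0$. Let $Q^{(1)}$ and $Q^{(2)}$ denote the quantities defined in Section~\ref{sec.aux} for $E_1$ and $E_2$. With indices in $\{1,\dots,n\}$, put
\begin{align*}
\omega_1&=\sum_{r>s}Q^{(1)}_{2r,2s}\,\varepsilon_r\varepsilon_s,&
\ell_1&=\sum_rQ^{(1)}_{2r,0}\,\varepsilon_r,\\
\omega_2&=\sum_{r>s}(-1)^{r+s}Q^{(2)}_{2r,2s}\,\varepsilon_r\varepsilon_s,&
\ell_2&=\sum_r(-1)^rQ^{(2)}_{2r,0}\,\varepsilon_r .
\end{align*}
By \eqref{Qrs} and \eqref{ker}, $\omega=\omega_1-\omega_2-\ell_1\ell_2$ and $\ell=\ell_1-\ell_2$. Hence
\[
e^\omega(1+\ell)=e^{\omega_1}(1+\ell_1)\cdot e^{-\omega_2}(1-\ell_2).
\]
For $I\subseteq\{1,\dots,n\}$, let $\varepsilon_I$ be the product of the $\varepsilon_r$ with $r\in I$, in decreasing order. Let $2I$ be the partition with parts $2r$, $r\in I$, and let $\sigma(I)$ be the sum of the elements of $I$. The coefficients of the exponential of a $2$-form are Pfaffians, so
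\begin{align*}
e^{\omega_1}(1+\ell_1)&=\sum_IQ^{(1)}_{2I}\,\varepsilon_I,\\
e^{-\omega_2}(1-\ell_2)&=\sum_I(-1)^{\sigma(I)+\lceil|I|/2\rceil}Q^{(2)}_{2I}\,\varepsilon_I .
\end{align*}
If $|I|=m$, then $\varepsilon_{I^c}\varepsilon_I=(-1)^{\sigma(I)-m(m+1)/2}\,\varepsilon_n\cdots\varepsilon_1$. Since $m(m+1)/2$ and $\lceil m/2\rceil$ have the same parity, all signs cancel:
\[
C=\sum_IQ^{(1)}_{2I^c}\,Q^{(2)}_{2I}.
\]
By Lemma~\ref{lem.Q}, every term is nonnegative. The term with $I=\emptyset$ is positive if $\re y>0$, and the term with $I^c=\emptyset$ is positive if $\im y>0$. So $C>0$, which contradicts Step 1.

\emph{Step 3.} We use induction on the number $d$ of points $x_j$ in the interior of $\Sq$. The case $d=0$ has just been proved. Let $d\ge1$, let $x_k$ be interior, and put
\[
g_s(x)=H_n(y;sx_1,\dots,sx_{k-1},x),\qquad 0\le s\le1 .
\]
The entries of this determinant are $e'_{2i-j}+xe'_{2i-j-1}$, where the $e'_l$ belong to the series without the last factor. So the coefficient of $x^n$ is
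\[
\det(e'_{2i-j-1})_{i,j=1}^n=H_{n-1}(y;sx_1,\dots,sx_{k-1})\ne0 .
\]
Thus $g_s$ has degree $n$ for all $s$, and its zeros depend continuously on $s$. By the induction on $d$, none of them lies on the boundary of $\Sq$. If $g_0(x)=H_n(y;x)$ vanished at an interior point $x$, then Lemma~\ref{lem.H} would give $B_n(x/y)=0$ with $x/y\in\HH$. This is impossible by Theorem~\ref{thm.haar}. Hence $g_1$ has no zeros in $\Sq$, and $g_1(x_k)\ne0$.
\end{proof}

\begin{definition}
The \emph{reverse Bessel matrix} at distinct complex nodes $t_1,\dots,t_N$ is $M_r=(B^r_{j-1}(t_i))_{1\le i,j\le N}$.
\end{definition}

For $0\le\varphi\le\pi/2$, let
\[
\Sigma_\varphi=\{z\ne0:\ \varphi-\pi/2\le\arg z\le\varphi\}.
\]
The next theorem shows that $\mathcal{BD}(M_r)$ exists for nodes in such a sector, and gives its entries.

\begin{theorem}\label{thm.Mr}
Let $0\le\varphi\le\pi/2$, and let $t_1,\dots,t_N$ be distinct points of $\Sigma_\varphi$, in any order.
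\begin{itemize}
\item[(i)] For $n\ge0$ and $k\ge1$, a nonzero linear combination of $B_n^r,\dots,B_{n+k-1}^r$ has at most $k-1$ zeros in $\Sigma_\varphi$, counted with multiplicity.
\item[(ii)] Every minor of $M_r$ with consecutive columns is nonzero. Hence $M_r$ has the factorization \eqref{fac}, and no entry of $\mathcal{BD}(M_r)$ is zero.
\item[(iii)] The pivots of $M_r$ are $p_{ij}=\prod_{l=1}^{j-1}(t_i-t_{i-l})$. The multipliers of $M_r^T$ are $\widetilde m_{n+k+1,k}=q_n^{(k)}$, where $c_n^{(0)}=2n+1$, $q_{-1}^{(k)}=t_k$ and, for $n\ge0$,
\begin{equation}\label{qd}
q_n^{(k)}=c_n^{(k-1)}+\frac{t_k^2}{q_{n-1}^{(k)}},\qquad
c_n^{(k)}=c_n^{(k-1)}\,\frac{q_{n-1}^{(k)}}{q_n^{(k)}} .
\end{equation}
No division by zero occurs in \eqref{qd}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $y=e^{\ii\varphi}\in\Sq$. If $z_1,\dots,z_k\in\Sigma_\varphi$, then $x_j=y/z_j\in\Sq$. Apply Lemma~\ref{lem.H} and Theorem~\ref{thm.H}.

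(ii) This follows from (i) and Theorem~\ref{thm.NE}.

(iii) Since $B_j^r$ is monic of degree $j$, the minors in \eqref{piv} are Vandermonde determinants. This gives $p_{ij}$.

For the multipliers, we construct by induction on $k$ monic polynomials $R_n^{(k)}$ of degree $n\ge0$ with two properties. First,
\[
f_n^{(k)}(z)=R_n^{(k)}(z)\prod_{l\le k}(z-t_l)
\]
is a combination of $B_n^r,\dots,B_{n+k}^r$. Second, with $R_{-1}^{(k)}=1/z$,
\begin{equation}\label{recR}
R_{n+1}^{(k)}=c_n^{(k)}R_n^{(k)}+z^2R_{n-1}^{(k)},\qquad n\ge0 .
\end{equation}
By \eqref{rec}, we can start with $R_n^{(0)}=B_n^r$.

Write $R_n$ and $c_n$ for the data at level $k-1$, and put $t=t_k$. By (i), $R_n(t)\ne0$. By \eqref{recR}, the nonzero numbers $q_n=R_{n+1}(t)/R_n(t)$, $n\ge-1$, satisfy the first formula in \eqref{qd} with $q_{-1}=t$. So they are the $q_n^{(k)}$. Define
\[
R_n^{(k)}=\frac{R_{n+1}-q_nR_n}{z-t},\qquad n\ge-1 .
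\]
This gives $R_{-1}^{(k)}=1/z$ and
\begin{equation}\label{step}
f_n^{(k)}=f_{n+1}^{(k-1)}-q_nf_n^{(k-1)},\qquad n\ge0,
\end{equation}
which proves the first property. For the second, note that
\[
c_{n+1}-q_{n+1}+q_{n-1}=q_{n-1}-t^2/q_n=c_nq_{n-1}/q_n=c_n^{(k)} .
\]
Using \eqref{recR} twice at level $k-1$, we obtain
\begin{align*}
(z-t)\big(R_{n+1}^{(k)}-z^2R_{n-1}^{(k)}\big)
&=(c_{n+1}-q_{n+1}+q_{n-1})R_{n+1}-c_nq_{n-1}R_n\\
&=c_n^{(k)}(R_{n+1}-q_nR_n),
\end{align*}
which is \eqref{recR} at level $k$.

Finally, suppose that before step $k$ of the NE of $M_r^T$, row $n+k$ contains the values of $f_n^{(k-1)}$ at the nodes, for each $n\ge0$ with $n+k\le N$. This holds for $k=1$. Then the multiplier for row $n+k+1$ is $q_n^{(k)}$, and by \eqref{step} the new row contains the values of $f_n^{(k)}$.
\end{proof}

\begin{remark}
The passage from $R_n^{(k-1)}$ to $R_n^{(k)}$ is a Christoffel transformation, and \eqref{qd} is a scheme of quotient-difference type. The $H_n$ are Burchnall--Chaundy (or Adler--Moser) polynomials. The corresponding discrete KdV recurrence for them, with equal steps, is studied by Veselov and Willox \cite{VW}.
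\end{remark}

\section{Algorithm and examples}\label{sec.ex}

In \cite{DOP}, $\mathcal{BD}(M_r)$ is obtained by multiplying two factorizations with Koev's routine \texttt{TNProduct}, whose cost is $O(N^3)$ \cite{K}. Theorem~\ref{thm.Mr}(iii) leads to Algorithm~\ref{alg}, which needs $O(N^2)$ operations. For positive nodes it adds only positive numbers and subtracts only nodes, so it has HRA. For nonreal nodes in $\Sigma_\varphi$ it does not break down in exact arithmetic, but we make no claim about its rounding errors.

\begin{algorithm}[!h]
\caption{Computation of $\mathcal{BD}(M_r)$ in $O(N^2)$ operations}\label{alg}
\begin{algorithmic}
\Require distinct $t_1,\dots,t_N\in\Sigma_\varphi$, where $0\le\varphi\le\pi/2$
\Ensure $X=\mathcal{BD}(M_r)$
\For{$i=1:N$}
  \State $c_{i-1}=2i-1$;\quad $p_{i1}=1$
  \For{$j=1:i-1$}
    \State $X(i,j)=p_{ij}/p_{i-1,j}$;\quad $p_{i,j+1}=p_{ij}(t_i-t_{i-j})$
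  \EndFor
  \State $X(i,i)=p_{ii}$
\EndFor
\For{$k=1:N-1$}
  \State $q=t_k$
  \For{$n=0:N-k-1$}
    \State $q'=c_n+t_k^2/q$;\quad $c_n=c_nq/q'$;\quad $q=q'$
    \State $X(k,k+n+1)=q$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For instance, the nodes $\ii,\,1,\,1+\ii$ give
\[
M_r=\begin{pmatrix}1&1+\ii&2+3\ii\\1&2&7\\1&2+\ii&6+5\ii\end{pmatrix},\qquad
\mathcal{BD}(M_r)=\begin{pmatrix}1&1+\ii&\frac{5+\ii}2\\[2pt]1&1-\ii&\frac{3+\ii}2\\[2pt]1&\frac{\ii-1}2&\ii\end{pmatrix}.
\]
We finish with three examples concerning the hypotheses of Theorems~\ref{thm.M} and~\ref{thm.Mr}.

\begin{example}[The columns must be consecutive]
The polynomial $B_3(x)=15x^3+15x^2+6x+1$ takes the value $-5$ at both points $\pm\ii\sqrt{2/5}$. So the minor with these nodes and the columns $B_0,B_3$ vanishes. For the reverse family, let $c>0$ be large. The zeros of $B_9^r-c$ are then simple, and their arguments are close to the multiples of $2\pi/9$. At least two of them lie in $\Sigma_\varphi$, and they give a vanishing minor with the columns $B_0^r,B_9^r$.
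\end{example}

\begin{example}[The half-plane cannot be widened]\label{ex.half}
Every disc centred at $\ii$ contains a zero of $s\mapsto B_n^r(ns)$ for all large $n$. This is known from Olver's asymptotics \cite{Ol}, and it can also be seen directly. Otherwise, along a subsequence, the functions
\[
g_n(s)=\frac{(B_n^r)'(ns)}{B_n^r(ns)}=\frac1n\sum_{B_n^r(\zeta)=0}\frac1{s-\zeta/n}
\]
would be uniformly bounded on a smaller disc. A further subsequence would converge to a holomorphic function $g$. The polynomial $f=B_n^r$ satisfies $zf''-2(z+n)f'+2nf=0$ (see \cite{G}), so
\[
s\,(g_n^2+g_n'/n)-2(s+1)g_n+2=0 .
\]
In the limit $(sg-s-1)^2=s^2+1$. This is impossible, because the right side has a simple zero at $\ii$.

Consequently, there are zeros of Bessel polynomials with arguments arbitrarily close to $\pi/2$ and, by conjugation, to $-\pi/2$. Every sector that contains $\HH$ and has a larger opening contains such a zero. Taking it as $t_1$ gives a Bessel matrix with a vanishing initial minor of order one.
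\end{example}

\begin{example}[The right angle cannot be increased]
Let $\Omega$ be any open sector with vertex $0$ and opening greater than $\pi/2$, and let $\Omega'=\{1/z:z\in\Omega\}$. By Example~\ref{ex.half}, there are $n\ge1$ and $x,y\in\Omega'$ with $B_n^r(y/x)=0$. By Lemma~\ref{lem.H}, the polynomial $H_n(y;\cdot)$ vanishes at $x$ and is not identically zero.

Put $x_j=y(1+j/m^2)/m$ for $j=1,\dots,m$. As $m\to\infty$, the series $e^{u/m}\prod_j(1+x_ju)$ tends coefficientwise to $e^{yu}$. By Hurwitz's theorem, for large $m$ the polynomial $H_n(1/m;x_1,\dots,x_m,\cdot)$ has a zero $x_{m+1}\in\Omega'$ close to $x$. The points
\[
t_j=\frac1{mx_j},\qquad j=1,\dots,m+1,
\]
are then distinct and lie in $\Omega$. By Lemma~\ref{lem.H}, a nonzero combination of $B_n^r,\dots,B_{n+m}^r$ vanishes at all of them. Hence every reverse Bessel matrix of order $n+m+1$ whose first nodes are $t_1,\dots,t_{m+1}$ has a vanishing initial minor.
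\end{example}

\end{document}
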